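\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\s}{\bm{s}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\one}{\bm{1}}
\newcommand{\Q}{\mathbf{Q}}

\begin{document}
\title{A Short Convergence Proof for AdaMI and the Limits of Its Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AdaMI is an adversarial attack that maximizes the loss of a network over a box, scaling each step by a moving average of squared momentum vectors. Its proposers state a data-dependent rate of order $1/\sqrt T$ for concave losses. We prove this rate with one projection inequality and one induction. The proof covers the unmodified algorithm with all admissible parameters, and it also bounds the last iterate. It uses Lipschitz continuity of the gradient, which we derive from the original assumption for every network built from smooth layers, ReLU and max-pooling. If the original statement is read as a claim about all concave functions, it cannot be proved, because it is false. For every averaging parameter $\beta<1$, we construct differentiable concave functions on which AdaMI converges arbitrarily slowly. For that larger class, the rate holds if $\beta=1$ or if $\beta$ is replaced by a schedule $1-O(1/t)$.
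\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction. Such adversarial examples are commonly found by maximizing the loss over an $l_\infty$ ball. The attacks PGD \cite{madry} and MI-FGSM \cite{dong} do this by following the sign of a gradient or of a momentum vector. Unlike the projected gradient method (PGM), sign methods can fail on convex problems \cite{karimireddy}. Tao, Long, Liu, Li and Tao \cite{adami} therefore proposed AdaMI, which replaces the sign by a diagonal matrix built from an exponential moving average (EMA) of squared momentum vectors. A matrix of this kind had been used for network training in \cite{adamomentum}.

Theorem 1 of \cite{adami} states a convergence rate for AdaMI. The argument given there treats the iteration without the matrix by estimating three sums, and then refers to \cite{mukkamala,reddi} for the adaptive case. This leaves two questions. First, the cited analyses need to compare the matrices of consecutive iterations. {\it Can the rate be proved directly, with no such comparison?} Second, they control the matrices through a time-varying EMA parameter or a running maximum, and AdaMI has neither. {\it Does the rate really hold for every concave objective?}

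Several earlier results bear on these questions. Variable metrics have been analyzed for smooth problems with a line search \cite{bonettini}, and for subgradient methods whose metrics settle down \cite{benfenati}. The last iterate of normalized gradient descent is studied in \cite{takezawa}. In later work on attacks, an $O(1/\sqrt T)$ rate is obtained for a different algorithm whose coordinate-wise step-sizes are forced to decrease \cite{mdcs}. On the negative side, Reddi, Kale and Kumar \cite{reddi} showed that Adam can have linear regret. Heilman and Mohanty \cite{heilman} extended this to all EMA parameters below one, using periodic slopes close to $(2,-1,-1)$. These examples change the loss at every iteration, so they do not apply to an attack, whose loss is fixed.

In this paper, we follow the objective value instead of the distance to a solution. The tools are classical: the three-point inequality \cite{chen}, and comparison with a point between the current iterate and a solution \cite{nesterov}. Our results are the following.
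\begin{itemize}
\item We give a short proof of Theorem 1 of \cite{adami} for network losses, which are the objectives considered there, and for all concave objectives with a Lipschitz gradient. The same proof bounds the last iterate.
\item We show that the statement is false for general concave objectives, even differentiable ones, whenever the EMA parameter is below one.
\item For general differentiable concave objectives, we prove that AdaMI still converges, and that the stated rate returns under an EMA schedule.
\end{itemize}

\section{Optimization Problems}\label{sec:problem}

This section fixes the problem and the notation.

Let $\x\in[0,255]^d$ be a clean input and let $\epsilon>0$. The attack solves
\begin{equation}\label{problem}
\max_{\z\in\Q}J(\z),\qquad \Q=\{\z:\|\z-\x\|_\infty\le\epsilon\}\cap[0,255]^d .
\end{equation}
The set $\Q$ is a box with nonempty interior, so the projection $P_\Q$ clips each coordinate separately. We write $\x^*$ for a solution of (\ref{problem}) and $\|\cdot\|$ for the Euclidean norm.

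In \cite{adami}, $J$ is the cross-entropy of a classifier. We call $J$ a {\bf network loss} if it is a finite composition of maxima of coordinates and of $C^2$ maps between Euclidean spaces. The maxima cover ReLU and max-pooling. The $C^2$ maps cover affine layers, GELU, attention, normalization with a positive stabilizer, and the cross-entropy of the logits.

\section{The AdaMI Attack}

This section recalls the algorithm and the claimed bound.

The parameters are $\alpha,\mu,\delta>0$, $0<\lambda<1$ and $0\le\beta\le1$. Put $\alpha_t=\alpha/\sqrt t$ and $\mu_t=\mu\lambda^{t-1}$. We write $\x_t$ for the iterate $\x_t^{adv}$ of \cite{adami}, and we count from $t=1$ because $\alpha_0$ is undefined. Starting from $\x_1=\x$ and $\g_1=\vv_1=\bm0$, AdaMI iterates
\begin{equation}\label{adami}
\left\{
\begin{aligned}
\g_{t+1}&=\mu_t\g_t+\uu_t,\\
v_{t+1,i}&=\beta v_{t,i}+(1-\beta)g_{t+1,i}^2,\\
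\x_{t+1}&=P_\Q\big(\x_t+\alpha_tH_t^{-1}\g_{t+1}\big),
\end{aligned}\right.
\end{equation}
where $H_t$ is diagonal with entries $h_{t,i}=\sqrt{v_{t+1,i}+\delta}$, and
$$
\uu_t=\nabla J(\x_t)/N_t,\qquad N_t=\|\nabla J(\x_t)\|_1 .
$$
As in \cite{adami}, we consider infinite runs, so $N_t>0$. For concave $J$, an iterate with $N_t=0$ is already a solution.

Let $\bar\x_T=\frac1T\sum_{t=1}^T\x_t$ and $\g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The conclusion of \cite[Theorem 1]{adami} is
\begin{equation}\label{claim}
J(\x^*)-J(\bar\x_T)=O(R_T),\qquad R_T=\frac1T\sum_{i=1}^d\|\g_{1:T,i}\| .
\end{equation}

\section{The Connection between AdaMI and PGM}\label{sec:connection}

In this section, we show that a step of AdaMI is a step of PGM in a bounded metric, up to a geometrically small error. Only $\|\uu_t\|_1=1$ is used.

Let $\s_t=\x_{t+1}-\x_t$, $M=\prod_{j\ge1}(1+\mu_j)<\infty$ and $\Lambda=\sqrt{M^2+\delta}$. From $\|\g_{t+1}\|_1\le\mu_t\|\g_t\|_1+1$, induction gives $\|\g_{t+1}\|_1\le\prod_{j\le t}(1+\mu_j)$. Hence $0\le v_{t,i}\le M^2$ and
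\begin{equation}\label{bounds}
\|\g_t\|_1\le M,\qquad \sqrt\delta\le h_{t,i}\le\Lambda,\qquad \|\s_t\|_1\le\alpha_tM/\sqrt\delta .
\end{equation}
Summing $1\le\|\g_{t+1}\|_1+\mu\|\g_t\|_1$ over $t<T$ and applying Cauchy--Schwarz gives
$$
T-1\le(1+\mu)\sum_{t\le T}\|\g_t\|_1\le(1+\mu)T^{3/2}R_T .
$$
Also $TR_T\le(d\sum_{t\le T}\|\g_t\|^2)^{1/2}$. Thus, for $T\ge2$,
\begin{equation}\label{RT}
\frac{1}{2(1+\mu)\sqrt T}\le R_T\le M\sqrt{\frac dT},
\end{equation}
and (\ref{claim}) is equivalent to the rate $O(1/\sqrt T)$.

Let $D$ be the diameter of $\Q$ and put $\|\z\|_t^2=\langle\z,H_t\z\rangle/(2\alpha_t)$. For $\z\in\Q$, clipping gives
$$
(\alpha_tg_{t+1,i}/h_{t,i}-s_{t,i})(z_i-x_{t+1,i})\le0
$$
in each coordinate. Multiplying by $h_{t,i}/\alpha_t$ and summing yields $\langle\g_{t+1},\z-\x_{t+1}\rangle\le\langle H_t\s_t,\z-\x_{t+1}\rangle/\alpha_t$. Since $\uu_t=\g_{t+1}-\mu_t\g_t$, we obtain the three-point inequality
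\begin{equation}\label{three}
\langle\uu_t,\z-\x_{t+1}\rangle\le\|\z-\x_t\|_t^2-\|\z-\x_{t+1}\|_t^2-\|\s_t\|_t^2+\mu_tMD .
\end{equation}

\section{The Convergence of AdaMI}

We use Assumption 1 of \cite{adami}. Its bound on the diameter is automatic here.

\begin{assumption}\label{ass}
The function $J$ is concave, and at every $\z\in\Q$ its gradient exists and satisfies $\|\nabla J(\z)\|_1\le G$.
\end{assumption}

Concavity on an open convex set containing $\Q$ is enough. The gradient of a concave function is continuous on the set where it exists \cite[Theorem 25.5]{rockafellar}, so $\nabla J$ is continuous on $\Q$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Suppose that $J$ is a network loss or, more generally, that $\nabla J$ is Lipschitz on $\Q$. Then (\ref{claim}) holds for all $\alpha,\mu,\delta>0$, $0<\lambda<1$ and $0\le\beta\le1$. The same bound holds with $\x_T$ in place of $\bar\x_T$.
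\end{theorem}

The next theorem describes what Assumption \ref{ass} gives by itself.

\begin{theorem}\label{general}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] For every $\beta\in[0,1]$, both $J(\x_T)$ and $J(\bar\x_T)$ tend to $J(\x^*)$.
\item[(ii)] If step $t$ uses an EMA parameter $\beta_t\in[0,1]$ with $1-\beta_t=O(1/t)$, then (\ref{claim}) holds. This includes the constant choice $\beta=1$.
\end{enumerate}
\end{theorem}

For a constant $\beta<1$, no rate can be added to part (i).

\begin{theorem}\label{counter}
Fix any $\alpha,\mu,\delta>0$, $0<\lambda<1$, $0\le\beta<1$ and $0<\epsilon\le255/2$. Let $d=3$ and $\x=\epsilon\one$, so that $\Q=[0,2\epsilon]^3$.
\begin{enumerate}
\item[(i)] There is a minimum $J$ of three linear functions such that AdaMI, run with the gradient of any active piece, satisfies $\liminf_T[J(\x^*)-J(\bar\x_T)]>0$.
\item[(ii)] For every positive sequence $a_T\to0$, there is a continuously differentiable concave $J:\mathbb R^3\to\mathbb R$ such that $N_t>0$ for all $t$ and
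$$
\limsup_{T\to\infty}\frac{J(\x^*)-J(\bar\x_T)}{a_T}=\infty .
$$
\end{enumerate}
\end{theorem}

The proofs are in the Appendix. Some remarks will clarify the scope of these results.
\begin{itemize}
\item The proof of Theorem \ref{main} uses nothing about the diagonal matrices except (\ref{bounds}). It needs no auxiliary algorithm, regret bound or summation by parts, and it is independent of the other two theorems.
\item By (\ref{RT}), Theorem \ref{counter}(ii) with $a_T=1/\sqrt T$ contradicts (\ref{claim}), even if the hidden constant may depend on $J$. So, as a statement about all functions satisfying Assumption \ref{ass}, Theorem 1 of \cite{adami} is true exactly when $\beta=1$.
\item Requiring $J$ to be the cross-entropy of an arbitrary classifier would not exclude the counter-example. After adding a constant, $J$ is positive on $\Q$, and it is then the cross-entropy of a classifier that gives probability $e^{-J}$ to the true label.
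\item For a ReLU network, the existence of the gradient throughout $\Q$ in Assumption \ref{ass} is a real restriction. Theorem \ref{counter}(i) shows what kinks can do.
\item The constant in Theorem \ref{main} depends only on $G,D,\alpha,\mu,\lambda,\delta$ and the Lipschitz constant of $\nabla J$. It grows as $\delta\to0$, so the result is asymptotic and does not explain the behavior of ten-step attacks.
\end{itemize}

\section{Conclusion}

For network losses satisfying the original assumption, the rate stated for AdaMI follows from a scalar recursion for the optimality gap, and it holds for the last iterate too. For general concave objectives, a constant EMA parameter below one can push the iterates away from the solution, and the stated rate fails. Letting that parameter approach one at speed $1/t$ restores the rate.

\begin{thebibliography}{99}
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, ``Towards deep learning models resistant to adversarial attacks,'' in \emph{ICLR}, 2018.
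\bibitem{dong} Y. Dong, F. Liao, T. Pang, H. Su, J. Zhu, X. Hu, and J. Li, ``Boosting adversarial attacks with momentum,'' in \emph{CVPR}, 2018.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{ICML}, 2019.
\bibitem{adami} W. Tao, S. Long, X. Liu, W. Li, and Q. Tao, ``Optimizing the adversarial perturbation with a momentum-based adaptive matrix,'' arXiv:2512.14188, 2025.
\bibitem{adamomentum} Y. Wang \emph{et al.}, ``Rethinking Adam: A twofold exponential moving average approach,'' arXiv:2106.11514, 2021.
\bibitem{mukkamala} M. C. Mukkamala and M. Hein, ``Variants of RMSProp and Adagrad with logarithmic regret bounds,'' in \emph{ICML}, 2017.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, ``On the convergence of Adam and beyond,'' in \emph{ICLR}, 2018.
\bibitem{bonettini} S. Bonettini and M. Prato, ``New convergence results for the scaled gradient projection method,'' arXiv:1406.6601, 2014.
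\bibitem{benfenati} S. Bonettini, A. Benfenati, and V. Ruggiero, ``Scaling techniques for $\epsilon$-subgradient projection methods,'' arXiv:1407.6133, 2014.
\bibitem{takezawa} Y. Takezawa and E. Gorbunov, ``Last-iterate convergence rate of normalized gradient descent under H\"older smoothness,'' arXiv:2610.06070, 2026.
\bibitem{mdcs} W. Tao, Y. Dai, J. Huang, and Q. Tao, ``The power of decaying steps: Enhancing attack stability and transferability for sign-based optimizers,'' arXiv:2602.19096, 2026.
\bibitem{heilman} S. Heilman and S. Mohanty, ``On the convergence of Adam, revisited,'' arXiv:2607.03519, 2026.
\bibitem{chen} G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol. 3, pp. 538--543, 1993.
\bibitem{nesterov} Y. Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, vol. 140, pp. 125--161, 2013.
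\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{hager} W. W. Hager, ``Lipschitz continuity for constrained processes,'' \emph{SIAM J. Control Optim.}, vol. 17, pp. 321--338, 1979.
\bibitem{bolte} J. Bolte and E. Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' arXiv:2001.07999, 2020.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{danskin} J. M. Danskin, \emph{The Theory of Max-Min}. Springer, 1967.
\end{thebibliography}

\appendix

\subsection{Convergence Analysis of AdaMI}

The first lemma checks that network losses have Lipschitz gradients. It is an instance of a known fact about continuous selections (cf. \cite{hager}), and we include its proof.

\begin{lemma}\label{lip}
If a network loss satisfies Assumption \ref{ass}, then $\nabla J$ is Lipschitz on $\Q$.
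\end{lemma}

\begin{proof}
Fixing which argument is selected in each maximum gives finitely many $C^2$ functions $J_k$. Let $L$ be a common Lipschitz constant of their gradients on $\Q$. The closed sets $\{\z\in\Q:J(\z)=J_k(\z)\}$ cover $\Q$, so their interiors have a dense union in $\Q$. Hence $\nabla J(\z)$ equals some $\nabla J_k(\z)$ on a dense set, and by continuity on all of $\Q$.

Fix $\z\in\Q$. If $\z'\in\Q$ is close enough to $\z$, then by continuity $\nabla J(\z')=\nabla J_k(\z')$ forces $\nabla J(\z)=\nabla J_k(\z)$. Thus $\|\nabla J(\z')-\nabla J(\z)\|\le L\|\z'-\z\|$. On any segment in $\Q$ starting at $\z$, the farthest $\z'$ satisfying this inequality is the endpoint, since otherwise the local bound at $\z'$ would extend it.
\end{proof}

From now on, $\Delta_t=J(\x^*)-J(\x_t)$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nabla J$ be $L$-Lipschitz on $\Q$. Concavity bounds $J(\z)-J(\x_t)$ and smoothness bounds $J(\x_t)-J(\x_{t+1})$. Adding the two bounds, we have for $\z\in\Q$
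\begin{equation}\label{smooth}
J(\z)-J(\x_{t+1})\le N_t\langle\uu_t,\z-\x_{t+1}\rangle+\tfrac L2\|\s_t\|^2 .
\end{equation}
We prove $t\Delta_{t+1}\le C\sqrt t$ by induction from the trivial case $t=0$, where
$$
C=\max\Big\{\frac{\alpha LD(1+M/2)}{\sqrt\delta},\ \frac{G\Lambda D^2}{\alpha}+2GMD\sup_{j\ge1}\mu_jj^{3/2}\Big\}.
$$

If $N_t<L\alpha_t/\sqrt\delta$, take $\z=\x^*$ in (\ref{smooth}). By (\ref{bounds}),
$$
\Delta_{t+1}\le N_tD+\tfrac L2D\|\s_t\|\le C/\sqrt t .
$$

Otherwise $N_t\|\s_t\|_t^2\ge\frac L2\|\s_t\|^2$, so inserting (\ref{three}) into (\ref{smooth}) absorbs the last term:
$$
J(\z)-J(\x_{t+1})\le G\big(\|\z-\x_t\|_t^2+\mu_tMD\big).
$$
Take $\z=\x_t+(\x^*-\x_t)/t$. Then $J(\x^*)-J(\z)\le(1-1/t)\Delta_t$ and $\|\z-\x_t\|_t^2\le\Lambda D^2/(2\alpha t^{3/2})$. Therefore
$$
t\Delta_{t+1}\le(t-1)\Delta_t+\frac{C}{2\sqrt t}\le C\sqrt{t-1}+\frac{C}{2\sqrt t}\le C\sqrt t .
$$

So $\Delta_{t+1}\le C/\sqrt t$ for all $t\ge1$. Since $\Delta_1\le GD$, concavity gives
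$$
J(\x^*)-J(\bar\x_T)\le\frac1T\sum_{t\le T}\Delta_t\le\frac{GD+2C}{\sqrt T}.
$$
Both claims now follow from (\ref{RT}).
\end{proof}

\subsection{Convergence Analysis for General Concave Objectives}

\begin{proof}[Proof of Theorem \ref{general}]
(i) The gradient is uniformly continuous on $\Q$ and $\|\s_t\|=O(\alpha_t)$. Hence (\ref{smooth}) holds with $o(\alpha_t)$ as its last term. Fix $\eta>0$ and take $\z=\x_t+\eta\alpha_t(\x^*-\x_t)$, which lies in $\Q$ for large $t$. By (\ref{three}) and $\mu_t=o(\alpha_t)$, for large $t$ we have
$$
\Delta_{t+1}\le(1-\eta\alpha_t)\Delta_t+\eta\alpha_t\cdot\eta G\Lambda D^2 .
$$
As $\sum_t\alpha_t=\infty$, this gives $\limsup_t\Delta_t\le\eta G\Lambda D^2$. Let $\eta\to0$, and use concavity for $\bar\x_T$.

(ii) This is the usual telescoping argument, with a schedule of the kind used in \cite{mukkamala}. Section \ref{sec:connection} holds unchanged for varying $\beta_t$. By concavity, (\ref{bounds}) and (\ref{three}),
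$$
\frac{\Delta_t}{G}\le\langle\uu_t,\x^*-\x_t\rangle\le\|\x^*-\x_t\|_t^2-\|\x^*-\x_{t+1}\|_t^2+\mu_tMD+\frac{\alpha_tM}{\sqrt\delta}.
$$
For $t\ge2$ we have $h_{t,i}^2-h_{t-1,i}^2\le(1-\beta_t)M^2$, so
$$
\sqrt t\,h_{t,i}-\sqrt{t-1}\,h_{t-1,i}\le\frac{\sqrt t(1-\beta_t)M^2}{2\sqrt\delta}+\Lambda(\sqrt t-\sqrt{t-1})=O(1/\sqrt t).
$$
Thus $\|\x^*-\x_t\|_t^2\le\|\x^*-\x_t\|_{t-1}^2+O(1/\sqrt t)$. Summing gives $\sum_{t\le T}\Delta_t=O(\sqrt T)$, and (\ref{claim}) follows from concavity and (\ref{RT}).
\end{proof}

\subsection{Analysis of the Counter-examples}

Fix the data of Theorem \ref{counter}. We take the pattern $(2,-1,-1)$, and the idea of perturbing it slightly, from \cite{reddi,heilman}. Here it is spread over three coordinates rather than three iterations. A fixed objective does not let us choose the order of the gradients, so we use a potential that works for every order.

A {\bf run} is the iteration (\ref{adami}) driven by arbitrary vectors with $\|\uu_t\|_1=1$. Let $\bm e_j$ be the coordinate vectors, and put
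$$
S(\z)=z_1+z_2+z_3,\qquad \mathcal B_\theta=\Big\{\frac{\theta\one-\bm e_j}{1+\theta}:j=1,2,3\Big\}.
$$
The set $\mathcal B_{1/3}$ consists of the permutations of $(\frac14,\frac14,-\frac12)$.

\begin{lemma}\label{drift}
There are $\theta\in(0,\frac13)$ and an integer $t_0$ such that every run has the following properties.
\begin{enumerate}
\item[(a)] Let $0<\rho\le\epsilon$. If $\uu_t\in\mathcal B_\theta$ whenever $S(\x_t)<\rho$, then $\liminf_tS(\x_t)\ge\rho$.
\item[(b)] If $\uu_1,\dots,\uu_{t_0}\in\mathcal B_\theta$, then $\x_{t+1}\ne\bm0$ for every $t$ with $\uu_t\in\mathcal B_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\kappa(y)=(\frac18+\delta)^{-1/2}-(y+\delta)^{-1/2}$ is strictly increasing and vanishes at $\frac18$. Define
$$
W(\vv)=\frac{4\beta}{1-\beta}\sum_{i=1}^3\int_{1/8}^{v_i}\kappa(y)\,dy\ \ge0 .
$$
Let $\g\in\mathcal B_{1/3}$, $\vv\in[0,M^2]^3$ and $v_i^+=\beta v_i+(1-\beta)g_i^2$. Since $\sum_ig_i=0$ and $-g_i=4(g_i^2-\frac18)$,
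\begin{align*}
\sum_i\frac{g_i}{\sqrt{v_i^++\delta}}
&=4\sum_i(g_i^2-\tfrac18)\kappa(v_i^+)\\
&=4\sum_i(v_i^+-\tfrac18)\kappa(v_i^+)+\frac{4\beta}{1-\beta}\sum_i(v_i^+-v_i)\kappa(v_i^+).
\end{align*}
By monotonicity of $\kappa$, the first term is nonnegative and the second is at least $W(\vv^+)-W(\vv)$. Equality in both would require $v_i^+=\frac18$ and $\beta(v_i^+-v_i)=0$. This would give $g_i^2=\frac18$, which is false. By compactness and continuity, there are therefore $\gamma>0$ and $0<\eta<\frac14$ such that
\begin{equation}\label{potential}
\sum_i\frac{g_i}{\sqrt{v_i^++\delta}}\ge\gamma+W(\vv^+)-W(\vv)
\end{equation}
for all $\vv\in[0,M^2]^3$ and all $\g$ within $l_1$-distance $\eta$ of $\mathcal B_{1/3}$.

Choose $t_0$ with $\mu_{t_0}M\le\eta/2$. Take $\theta<\frac13$ so close to $\frac13$ that each vector of $\mathcal B_\theta$ is within $\eta/2$ of $\mathcal B_{1/3}$. Then $\g_{t+1}$ is within $\eta$ of $\mathcal B_{1/3}$ whenever $t\ge t_0$ and $\uu_t\in\mathcal B_\theta$.

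(a) Put $Z_t=S(\x_t)-\alpha_tW(\vv_t)$. Then $Z_t-S(\x_t)\to0$ and $Z_{t+1}-Z_t\to0$. If $t$ is large and $S(\x_t)<\rho$, no coordinate is clipped at $2\epsilon$, and clipping at $0$ only increases $S$. So (\ref{potential}), $W\ge0$ and $\alpha_{t+1}\le\alpha_t$ give
$$
Z_{t+1}\ge Z_t+\gamma\alpha_t .
$$
For any $\rho'<\rho$, this applies to all large $t$ with $Z_t<\rho'$. Since $\sum_t\alpha_t=\infty$, we have $Z_t\ge\rho'$ infinitely often. Each late excursion below $\rho'$ is lowest after its first step, and the steps tend to zero. Hence $\liminf_tZ_t\ge\rho'$, which proves (a).

(b) If $\g_{t+1}$ has a positive coordinate, so does $\x_{t+1}$. This settles $t\ge t_0$, because $\eta<\frac14$. For $t<t_0$, consider first $\theta=\frac13$. Each $\g_{t+1}$ then has sum zero, so it either vanishes or has a positive coordinate. By induction, $\x_1,\dots,\x_{t_0}\neq\bm0$. For each of the finitely many choices of the indices $j$ in these steps, the iterates are continuous in $\theta$. So they remain nonzero if $\theta$ is close enough to $\frac13$.
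\end{proof}

Fix these $\theta$ and $t_0$. Put $\sigma=\frac13-\theta$ and $F(\z)=\max_jz_j-\theta S(\z)$. On $\Q$,
\begin{equation}\label{FS}
\sigma S(\z)\le F(\z)\le S(\z).
\end{equation}

\begin{proof}[Proof of Theorem \ref{counter}(i)]
Take $J=-F$. Then $\x^*=\bm0$ and every $\uu_t$ lies in $\mathcal B_\theta$. Lemma \ref{drift}(a) and (\ref{FS}) give $\liminf_T[J(\x^*)-J(\bar\x_T)]\ge\sigma\epsilon$.
\end{proof}

For part (ii), we round the edges of the level sets of $F$ in stages, each time preserving the iterates already produced. Smooth counter-examples are built from level sets in \cite{bolte}, and preserving earlier answers is the resisting-oracle idea of \cite{ny}.

Let $\Sigma$ be the probability simplex in $\mathbb R^3$. The function $c(\bm p)=\sum_{j}(3j-p_j)p_j$ is strictly concave and takes values in $[0,9]$ on $\Sigma$. Define
$$
m(\z,\tau)=\max_{\bm p\in\Sigma}\{\langle\bm p-\theta\one,\z\rangle+\tau c(\bm p)\}.
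$$
This function is jointly convex, it is nondecreasing and $9$-Lipschitz in $\tau$, and $m(\z,0)=F(\z)$. For $\tau>0$ the maximizer $\bm p(\z,\tau)$ is unique. A maximum of a compact family of linear functions is differentiable wherever the maximizer is unique, and it has the gradient of that maximizer \cite{danskin}. So $m$ is $C^1$ for $\tau>0$, with gradient $(\bm p-\theta\one,c(\bm p))$.

Set $\bm p(\z,0)=\bm e_j$, where $j$ is the largest index of a maximal coordinate of $\z$. For each fixed $\z$,
\begin{equation}\label{tie}
\bm p(\z,\tau)=\bm p(\z,0)\quad\text{for all sufficiently small }\tau>0 .
\end{equation}
Indeed, at $\bm e_j$ the maximized function has partial derivative $z_j+(3j-2)\tau$ in $p_j$, and $z_i+3i\tau$ in $p_i$ for $i\ne j$. For small $\tau>0$, the first is the largest.

A {\bf profile with threshold} $r\ge0$ is a convex, $\frac1{10}$-Lipschitz function $w:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,r]$ and is $C^1$ on $(r,\infty)$. For a profile $w$, the map $y\mapsto m(\z,w(y))-y$ decreases with slope at most $-\frac1{10}$. Let $F_w(\z)$ be its unique zero. Then $F_w\ge F$, $F_w(\bm0)=0$, and
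\begin{equation}\label{epi}
F_w(\z)\le y\iff m(\z,w(y))\le y .
\end{equation}
The right side defines a convex set of pairs $(\z,y)$, so $F_w$ is convex.

The {\bf $w$-run} is the run in which $\uu_t$ is the $l_1$-normalization of
$$
\theta\one-\bm p\big(\x_t,w(F_w(\x_t))\big).
$$
This vector is nonzero because its coordinates sum to $3\theta-1$. By (\ref{FS}) and (\ref{epi}), the $w$-run satisfies
\begin{equation}\label{core}
S(\x_t)\le r\ \Longrightarrow\ F_w(\x_t)\le r\ \Longrightarrow\ \uu_t\in\mathcal B_\theta .
\end{equation}

\begin{lemma}\label{freeze}
Let $w$ be a profile with threshold $r$, let $0<r'<r$, and let $T\ge1$. For every $b>r$ close enough to $r$, the following hold.
\begin{enumerate}
\item[(a)] Every profile $\tilde w$ that equals $w$ on $[b,\infty)$ produces the same $\uu_1,\dots,\uu_T$ as $w$.
\item[(b)] Some such profile has threshold $r'$.
\end{enumerate}
\end{lemma}

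\begin{proof}
(a) Consider the points $\x_1,\dots,\x_T$ of the $w$-run. If $F_w(\x_t)>r$, require $b\le F_w(\x_t)$. Then $F_{\tilde w}(\x_t)=F_w(\x_t)$, and the two profiles agree at this value. If $F_w(\x_t)\le r$, then (\ref{epi}) with $y=b$ gives $F_{\tilde w}(\x_t)\le b$, so $\tilde w(F_{\tilde w}(\x_t))\le w(b)$. Since $w(b)\to0$ as $b\downarrow r$, (\ref{tie}) shows that both profiles select $\bm p(\x_t,0)$ when $b$ is close to $r$. Thus both give the same direction at all $T$ points, and (a) follows by induction on $t$.

(b) Let $n=(b-r')w'(b)/w(b)$. Convexity gives $w(b)\le(b-r)w'(b)$, so $n>1$. For $y\le b$ put
$$
\tilde w(y)=w(b)\Big(\frac{\max\{y-r',0\}}{b-r'}\Big)^n .
$$
This convex function matches the value and the derivative of $w$ at $b$, so it extends $w|_{[b,\infty)}$ to a profile with threshold $r'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}(ii)]
Let $r_0=6\epsilon$, $r_k=\epsilon/k$ for $k\ge1$, and $w_0(y)=\max\{y-r_0,0\}/10$. Given a profile $w_k$ with threshold $r_k$, choose $T_k\ge t_0$, larger than all earlier $T_j$, such that
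\begin{equation}\label{small}
\alpha_{T_k}M/\sqrt\delta<r_{k+1}.
\end{equation}
If $k\ge1$, require also that
\begin{equation}\label{slow}
a_{T_k}\le r_k^3\qquad\text{and}\qquad S(\bar\x_{T_k})\ge r_k/2\ \text{ in the $w_k$-run}.
\end{equation}
This is possible by (\ref{core}) and Lemma \ref{drift}(a). Apply Lemma \ref{freeze} to $w_k$, $r_{k+1}$ and $T_k$. It gives $b_k>r_k$, which we take below $r_{k-1}$ if $k\ge1$, and a profile $w_{k+1}$ with threshold $r_{k+1}$ that equals $w_k$ on $[b_k,\infty)$.

Since $b_k\downarrow0$, the pointwise limit $w$ of the $w_k$ is a profile with threshold $0$, and it equals $w_k$ on $[b_k,\infty)$. By Lemma \ref{freeze}(a), the $w$-run and the $w_k$-run share their first $T_k$ steps.

The $w$-run never visits $\bm0$. For $t\le T_0$, (\ref{core}) for $w_0$ gives $\uu_t\in\mathcal B_\theta$, so $\x_{t+1}\ne\bm0$ by Lemma \ref{drift}(b). Now let $T_{k-1}<t\le T_k$. If $S(\x_t)\le r_k$, the same reasoning applies with $w_k$. Otherwise $\|\s_t\|_1<r_k<S(\x_t)$ by (\ref{bounds}) and (\ref{small}), and again $\x_{t+1}\ne\bm0$.

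Define the concave function
$$
J=-(\max\{F_w,0\})^2 .
$$
Where $F_w\le0$, it is differentiable with zero gradient, because $F_w$ is locally Lipschitz. Where $F_w>0$, we have $w(F_w)>0$, and the implicit function theorem gives
$$
\nabla J(\z)=\frac{2F_w(\z)\,(\theta\one-\bm p)}{1-c(\bm p)\,w'(F_w(\z))},\qquad \bm p=\bm p\big(\z,w(F_w(\z))\big),
$$
with denominator at least $\frac1{10}$. Being concave and differentiable everywhere, $J$ is $C^1$ and satisfies Assumption \ref{ass}.

Along the $w$-run we have $F_w(\x_t)\ge\sigma S(\x_t)>0$, so $\nabla J(\x_t)$ is a positive multiple of $\uu_t$. Hence the $w$-run is exactly AdaMI applied to $J$. Finally, $\x^*=\bm0$, and (\ref{FS}) and (\ref{slow}) give
$$
\frac{J(\x^*)-J(\bar\x_{T_k})}{a_{T_k}}\ge\frac{(\sigma r_k/2)^2}{r_k^3}=\frac{\sigma^2k}{4\epsilon},
$$
which tends to infinity.
\end{proof}

\end{document}
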